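# Optimal Degree-Based Grounding of Directed Signed Matrix-Weighted Networks: Exact Thresholds and Applications to Non-Trivial Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Mao, Liao, Wu and Huang certify positive stability of a directed signed matrix-weighted grounded Laplacian by reachability and a test on the in-degree, out-degree and grounding matrices of each vertex. This paper determines how far that test can be relaxed, for networks of unrestricted size in every state dimension $d\ge2$. On a fixed topology the limit is an $H_\infty$ bound, which for commuting matrices replaces the arithmetic mean of the two degrees by their geometric mean. A single vertex exceeding this bound can destabilize a network whose other vertices all meet the original hypotheses. For non-trivial consensus under switching, by contrast, the original inequality is optimal up to its boundary case. We also classify the tests on positive definite degree matrices that are invariant under rotations and changes of time unit. Every such test that guarantees stability implies one $\ell_q$ gain bound, with $1\le q\le\infty$. Without out-degree information, isotropic grounding above $\sqrt d-1$ times the norm of the in-degree suffices, and this constant is sharp.

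**Highlights** (for $d\ge2$)

- The degree criterion has a largest vertexwise extension on fixed topologies, up to a boundary case.
- One vertex beyond that extension can make a network unstable.
- Safe invariant degree rules are classified by a single exponent $q$.
- Under switching, the original threshold cannot be lowered at even one vertex of one mode.

## 1. Introduction

A grounded Laplacian governs the tracking error of a network in which some agents receive an external signal. With scalar weights, it is positive stable as soon as that signal reaches every agent. With directed matrix weights this fails, as a counterexample of Tuna [2] shows. Additional hypotheses are therefore needed.

Niu, Mao, Liao, Wu and Huang [1] give a hypothesis that each vertex can check alone. Let $D_i$, $O_i$ and $G_i$ be its in-degree, out-degree and grounding matrices. Together with a reachability condition, they require
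$$D_i+G_i\succeq\tfrac12(D_i+O_i),\tag{1}$$
with strict inequality on a root set. They also give a scaled version, and apply (1) to non-trivial consensus (NTC) on fixed and switching topologies. Kastendiek, Niehues and Hellmann [3] obtain other sufficient conditions from matrix phases, using global quantities such as the algebraic connectivity. These works do not determine the best possible test on $(D_i,O_i,G_i)$.

Sufficient tests of this kind have a long history. Ostrowski [4] combined row and column sums by Hölder's inequality. Block versions of diagonal dominance appear in [5, 6], and dissipativity criteria for interconnections in [7]. Our sufficiency proofs are small-gain arguments in this tradition.

The main work here lies in the converses. The classical converse of the small-gain theorem closes the loop with an arbitrary stable system [8]. In our setting the loop must be closed by a finite network of first-order agents, with symmetric semi-definite weights, that themselves pass the test. For $d=1$ no destabilizing network of this kind exists.

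The contributions, all for $d\ge2$, are as follows.

1. For fixed topologies, we replace (1) by a bound $h(D_i,O_i,G_i)\le1$. Every triple with $h>1$ occurs at the only exceptional vertex of an unstable network (Theorems 1 and 2).
2. We classify all safe rules on positive definite degrees that are invariant under rotation and time scaling (Theorem 3). Each forces naive agents to be in-degree-dominated. Those that ignore the out-degree have a sharp threshold of order $\sqrt d$ (Corollary 1).
3. We lower the NTC gain bound of [1] for fixed topologies, and prove that its bound for switching topologies is optimal at each vertex (Theorems 4 and 5).

Several ideas have precedents. Stiff linkages that let vector-valued media imitate general systems occur in elasticity [9]. The proof of Theorem 3 uses Pólya's theorem on positive polynomials [10] and resembles the characterization of catalytic majorization by $\ell_p$ norms [11]. Theorem 5 uses the familiar Zeno effect for products of nearby projections.

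Sections 2 and 3 set up the problem. Section 4 contains the spectral results, Section 5 treats NTC, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notations

Weights and groundings are real symmetric $d\times d$ matrices. For a semi-definite $S$, write $|S|=\operatorname{sgn}(S)S\succeq0$. For $S\succeq0$ and $x\in\mathbb C^d$, put $\|x\|_S^2=x^*Sx$. Unmarked norms are Euclidean or spectral, and $\mathrm i$ is the imaginary unit. A matrix is *positive stable* if all its eigenvalues have positive real part.

### 2.2 Graph Theory

Graphs are finite, with no loops or parallel edges. The edge from $v_j$ to $v_i$ has a positive or negative semi-definite weight $A_{ij}$, with sign $s_{ij}$. Define
$$D_i=\sum_j|A_{ij}|,\qquad O_i=\sum_j|A_{ji}|,\qquad W_i=\sum_{j:\,s_{ij}=-1}|A_{ij}|.$$
Following [1], $v_i$ is *in-degree-dominated* if $D_i\succeq O_i$. A *positive-negative path* is a directed path whose weights are all definite.

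### 2.3 Matrix-Weighted Networks

The agents obey
$$\dot x_i=\sum_j|A_{ij}|(s_{ij}x_j-x_i)+\delta_i|B_i|\big(\operatorname{sgn}(B_i)x_0-x_i\big),\tag{2}$$
where $x_0$ is the external signal and $\delta_i\ge0$. Put $G_i=\delta_i|B_i|$ and $K_i=D_i+G_i$. An agent is *informed* if $G_i\neq0$ and *naive* otherwise. The grounded Laplacian $L_B$ has diagonal blocks $K_i$ and off-diagonal blocks $-A_{ij}$. Expanding the squares gives the identity, used in [1],
$$2x^\top L_Bx=\sum_{i,j}\|x_i-s_{ij}x_j\|^2_{|A_{ij}|}+\sum_ix_i^\top(2G_i+D_i-O_i)x_i.\tag{3}$$

## 3. Problem Statement

A *triple* $\tau=(D,O,G)$ consists of positive semi-definite matrices with $K=D+G\succ0$. We ask which conditions on the triples of the vertices guarantee positive stability of $L_B$.

**Definition 1 (Compliant vertex).** A vertex is a *root* if $G_i\succ0$ and $2G_i+D_i-O_i\succ0$. It is *compliant* if it is a root, or if it is in-degree-dominated and reached from a root by a positive-negative path.

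By [1, Theorem 1], $L_B$ is positive stable when all vertices are compliant. Our first question is which other triples can be admitted alongside compliant vertices. The second is whether entirely different tests exist.

**Definition 2 (Degree rule).** A *degree rule* is a set $\mathcal R$ of triples with $D,O\succ0$.

- It is *invariant* if it is closed under $\tau\mapsto t\tau$ for $t>0$ and under $\tau\mapsto R\tau R^\top$ for orthogonal $R$.
- It is *safe* if $L_B$ is positive stable whenever every vertex either has its triple in $\mathcal R$, or has $K_i\succ0$ and lacks in-neighbors or out-neighbors.

A vertex of the second kind only contributes the eigenvalues of $K_i$, so exempting it is harmless. The strict form of (1) defines a safe invariant rule.

## 4. Optimal Thresholds for Positive Stability

### 4.1 First Result: The Largest Extension of the Degree Criterion

Define
$$h(D,O,G)=\sup_{\operatorname{Re}s\ge0}\big\|O^{1/2}(sI+D+G)^{-1}D^{1/2}\big\|.$$

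**Lemma 1.** For every triple the following hold.

1. If $2K\succeq cD+O/c$ for some $c>0$, then $h\le1$. If this matrix inequality is strict, then $h<1$.
2. If $D,O,G$ commute, with joint eigenvalues $a_k,b_k,g_k$, then $h=\max_k\sqrt{a_kb_k}/(a_k+g_k)$.
3. If $G=0$, then $h\le1$ if and only if $O\preceq D$.

*Proof:* See Appendix A. ∎

For $p_1,\dots,p_N>0$, put $O_i(p)=\sum_j(p_j/p_i)|A_{ji}|$.

**Theorem 1.** Suppose that $K_i\succ0$ and $h(D_i,O_i(p),G_i)\le1$ for all $i$. Suppose also that each vertex with equality is reached by a positive-negative path from a vertex with strict inequality. Then $L_B$ is positive stable.

*Proof:* See Appendix A. ∎

**Remark 1.** Lemma 1 with $c=1$ recovers [1, Theorem 1] and the stability assertion of the scaled result [1, Corollary 1]. For commuting matrices and $p_i=1$, the required grounding falls from $(O-D)/2$ to $(DO)^{1/2}-D$.

The next theorem shows that nothing more can be admitted.

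**Theorem 2 (One exceptional vertex suffices).** Let $d\ge2$, let $\tau=(D,O,G)$ be a triple, and let $0\preceq W\preceq D$.

1. If $h(\tau)<1$, then $L_B$ is positive stable whenever every vertex is compliant or has triple $\tau$.
2. If $h(\tau)>1$, there is a network in which $v_1$ has triple $\tau$ and $W_1=W$, every other vertex is compliant, and $L_B$ has an eigenvalue with negative real part.

In part 2, all negative edges end at $v_1$. The only other informed vertex is a vertex $v_0$ without in-neighbors, and the unstable eigenvalue does not depend on its gain. If $D\succ W$, then $v_1$ receives a positive definite edge from $v_0$.

*Proof:* Part 1 follows from Lemma 1 and Theorem 1. For part 2, see Appendix B. ∎

**Remark 2.** Taking $W=0$ shows that the obstruction needs no antagonism. By Lemma 1(3), in-degree dominance cannot be relaxed at even one naive agent. The assumption $d\ge2$ is necessary, since for $d=1$ Gershgorin's theorem excludes eigenvalues with negative real part.

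### 4.2 Second Result: Classification of Invariant Degree Rules

A rule that rejects some compliant vertices might accept triples with $h>1$. To describe all such rules, we split the degrees into rank-one parts.

**Definition 3 (Operating point).** An *operating point* of $\tau$ consists of a number $s$ with $\operatorname{Re}s\ge0$, finitely many in-ports $e$, and finitely many out-ports $f$. Each port $c$ has a weight $w_c>0$ and a real unit vector $u_c$, subject to
$$\sum_ew_eu_eu_e^\top\preceq D,\qquad\sum_fw_fu_fu_f^\top\preceq O.\tag{4}$$
The in-ports carry signals $y_e\in\mathbb C$, not all zero. These determine the state and the out-signals by
$$x=(sI+K)^{-1}\sum_ew_ey_eu_e,\qquad y_f=u_f^\top x.$$

For $1\le q\le\infty$, put $N_q^{\rm in}=(\sum_ew_e|y_e|^q)^{1/q}$, read as a maximum when $q=\infty$. Define $N_q^{\rm out}$ in the same way. Let $h_q(\tau)$ be the supremum of $N_q^{\rm out}/N_q^{\rm in}$ over all operating points, with $h_q=0$ if $D=0$ or $O=0$.

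**Lemma 2.**

1. $h_2=h$.
2. For $a,b>0$ and $g\ge0$,
$$h_q(aI,bI,gI)=\frac{d^{\,|1/2-1/q|}\,a^{1-1/q}\,b^{1/q}}{a+g}.$$
3. If $D$ has eigenvalues $\lambda_k$, then $h_\infty(D,O,\delta I)\le\max_k\sqrt{\lambda_k\operatorname{tr}D}/(\lambda_k+\delta)$, with equality when $O\succ0$.

*Proof:* See Appendix C. ∎

**Theorem 3 (Classification).** Let $d\ge2$.

1. Fix $q\in[1,\infty]$. If every vertex has $K_i\succ0$ and $h_q(D_i,O_i,G_i)<1$, then $L_B$ is positive stable. In particular, $h_q<1$ defines a safe invariant rule.
2. For every safe invariant degree rule $\mathcal R$, there is a single $q\in[1,\infty]$ such that $h_q(\tau)\le1$ for all $\tau\in\mathcal R$.

Part 2 holds even if safety is required only for networks whose weights are all positive definite.

*Proof:* See Appendix D. ∎

Put
$$\Delta(D)=\max_k\Big(\sqrt{\lambda_k\operatorname{tr}D}-\lambda_k\Big).$$

**Corollary 1.** Let $d\ge2$, and let $\mathcal R$ be a safe invariant degree rule.

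1. If $(D,O,0)\in\mathcal R$, then $O\preceq D$.
2. If membership in $\mathcal R$ does not depend on $O$, then $(D,O,\delta I)\in\mathcal R$ requires $\delta\ge\Delta(D)$.

Conversely, every network with $G_i=\delta_iI$ and $\delta_i>\Delta(D_i)$ for all $i$ is positive stable. Moreover, $\Delta(D)\le(\sqrt d-1)\|D\|$, with equality when $D$ is a multiple of $I$.

*Proof:* See Appendix E. ∎

**Remark 3.** Vertices cannot each choose their own exponent. By Lemma 2(2), admitting $(I,I,\varepsilon I)$ for all $\varepsilon>0$ forces $q=2$. The triple $(I,bI,\sqrt d\,I)$ passes the $q=\infty$ test for every $b$, but fails the $q=2$ test for large $b$. Hence the union of these two safe rules is unsafe.

## 5. Application: Non-Trivial Consensus

Fix a target $\theta\ne0$ and a gain $\delta>0$. The NTC design of [1] takes
$$B_i=W_i,\qquad G_i=\delta W_i,\qquad x_0=(1+2/\delta)\theta.\tag{5}$$
When all states equal $\theta$, the right side of (2) is $-2W_i\theta+2W_i\theta=0$. The error $e=x-\mathbf 1\otimes\theta$ therefore obeys $\dot e=-L_Be$. Under switching, (5) is applied to the current graph.

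### 5.1 Fixed Topology

For $W_i\succ0$, define
$$C_i(c)=\tfrac12\lambda_{\max}\!\big[W_i^{-1}\big((c-2)D_i+O_i/c\big)\big],\qquad C_i^*=\inf_{c>0}C_i(c).$$
The threshold of [1, Theorem 3] is $C_i(1)$.

**Theorem 4.** Use the design (5).

1. Let $\mathcal V_1$ be a set of vertices with $W_i\succ0$ and $\delta>C_i^*$. Suppose every other vertex is in-degree-dominated and reached from $\mathcal V_1$ by a positive-negative path. Then all agents converge to $\theta$. The same conclusion holds whenever the hypotheses of Theorem 1 hold.
2. Let $d\ge2$, $D\succ0$, $0\preceq W\preceq D$ and $h(D,O,\delta W)>1$. Then there is a network with one vertex having $(D_1,O_1,W_1)=(D,O,W)$ and all other vertices compliant, in which $e(t)$ is unbounded for almost every initial state.

*Proof:* The inequality $\delta>C_i(c)$ is equivalent to $2K_i\succ cD_i+O_i/c$. Part 1 thus follows from Lemma 1 and Theorem 1.

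For part 2, take the network of Theorem 2(2), and join $v_0$ to a new vertex by two opposite edges of weight $-tI$. Under (5), both vertices are roots for large $t$. The matrix $L_B$ is block triangular and retains the unstable block. ∎

### 5.2 Switching Topologies

By [1, Theorem 5], the design (5) achieves NTC under switching among finitely many graphs with positive dwell time, provided all their vertices are compliant. The improvement of Theorem 4 does not carry over to this setting.

**Theorem 5 (The original threshold is optimal under switching).** Let $d\ge2$, $\delta>0$, $O\succeq0$ and $0\preceq W\preceq D$. Suppose that $2\delta W+D-O$ has a negative eigenvalue. Then there are graphs $\mathcal G_0,\dots,\mathcal G_m$ on a common vertex set with the following properties under (5).

1. In $\mathcal G_0$, the vertex $v_1$ has $(D_1,O_1,W_1)=(D,O,W)$, and every other vertex is compliant.
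2. The graphs $\mathcal G_1,\dots,\mathcal G_m$ are undirected and connected, with definite weights and only compliant vertices.
3. For some periodic switching signal with positive dwell time, and some initial state, $e(t)$ grows exponentially.

If also $D\succ0$ and $h(D,O,\delta W)<1$, then each graph on its own achieves NTC.

*Proof:* See Appendix F. ∎

## 6. Examples

**Example 1 (An attained threshold).** Let $d\ge2$ be the order of a Hadamard matrix. Then $\mathbb R^d$ has two orthonormal bases whose mutual inner products are all $\pm d^{-1/2}$. Use these $2d$ vectors as vertices. For $u,u'$ in different bases, give the edge from $u$ to $u'$ the weight $\operatorname{sgn}(u^\top u')uu^\top$. Ground every vertex by $\delta I$.

Here $D_u=I$ and $O_u=d\,uu^\top$, so $h=\sqrt d/(1+\delta)$. The vector with blocks $x_u=u$ is an eigenvector of $L_B$ with eigenvalue $1+\delta-\sqrt d$. Positive stability therefore holds exactly when $\delta>\sqrt d-1$.

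The scaled certificate of [1] requires $(2\delta+1)p_u\ge\sum_{u'}p_{u'}$, where $u'$ runs over the other basis. Summing over $u$ gives $\delta\ge(d-1)/2$, whatever scaling is used.

**Example 2 (The simulation network of [1]).** If $W_i=D_i\succ0$, minimizing over $c$ gives $C_i^*=\sqrt{2C_i(1)+1}-1$. All four roots of the fixed-topology example in [1] have $W_i=D_i$. Its reported gain bound $6.9495$ therefore drops to about $2.86$.

**Example 3 (Fixed versus switching).** Let $d\ge2$, $D=W=I$ and $O=9I$. Among compliant vertices, the threshold for this vertex is $\delta=2$ on fixed topologies and $\delta=4$ under switching. For $2<\delta<4$, Theorem 5 gives a divergent switched network in which every mode is stable.

## 7. Conclusion

For $d\ge2$, the degree criterion of [1] extends on fixed topologies to the bound $h\le1$ and no further. Under switching it is already optimal, up to its boundary case. Every safe invariant degree rule is dominated by an $\ell_q$ gain test. These limits concern tests based on degree matrices and networks of unrestricted size. Tests that inspect individual edges, or that use a bound on the number of agents, are not classified here.

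## Appendix A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** The number $h$ is the least constant such that $\|x\|_O\le h\|z\|_D$ whenever $(sI+K)x=Dz$ and $\operatorname{Re}s\ge0$. For such $x$ and $z$,
$$2\|x\|_K^2\le2\operatorname{Re}x^*Dz\le c\|x\|_D^2+\|z\|_D^2/c.$$
If $2K\succeq cD+O/c$, this gives $\|x\|_O\le\|z\|_D$. In the strict case, apply the same argument to $(1+\varepsilon)O$.

Part 2 follows by simultaneous diagonalization. In part 3, sufficiency is the case $c=1$ of part 1. Necessity follows by taking $s=0$, which gives $h\ge\|O^{1/2}D^{-1/2}\|$. ∎

**Theorem 1.** Suppose $(sI+L_B)x=0$ with $\operatorname{Re}s\ge0$, and write $h^{(i)}=h(D_i,O_i(p),G_i)$. The range of each $A_{ij}$ lies in that of $D_i$, so we can choose $z_i$ with $D_iz_i=\sum_jA_{ij}x_j$. Then $(sI+K_i)x_i=D_iz_i$, and
$$\sum_j\|s_{ij}x_j-z_i\|^2_{|A_{ij}|}=\sum_j\|x_j\|^2_{|A_{ij}|}-\|z_i\|^2_{D_i}.$$
Multiplying by $p_i$ and summing gives
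$$\sum_{i,j}p_i\|s_{ij}x_j-z_i\|^2_{|A_{ij}|}=\sum_ip_i\big(\|x_i\|^2_{O_i(p)}-\|z_i\|^2_{D_i}\big)\le-\sum_ip_i\big(1-(h^{(i)})^2\big)\|z_i\|^2_{D_i}.$$
Every term in the first and last sums must therefore vanish.

If $h^{(i)}<1$, then $D_iz_i=0$, so $x_i=0$. If $x_j=0$ and $A_{ij}$ is definite, then $z_i=0$, so again $x_i=0$. The path condition now gives $x=0$. ∎

## Appendix B. Proof of Theorem 2(2)

We confine auxiliary vertices to lines and use them to return the output of $v_1$ to its input with arbitrarily small loss.

**Step 1: Confinement to lines.** Consider a graph on $v_1$ and auxiliary vertices $k$, each assigned a real unit vector $a_k$. Edges have weights $uu^\top$, except that edges into $v_1$ may have weights $-uu^\top$.

An edge has *sending coefficient* $r=u^\top a_k$ at an auxiliary tail $k$, and *receiving coefficient* $\kappa=u^\top a_l$ at an auxiliary head $l$. If $a_k$ and $a_l$ are linearly independent, every real pair $(r,\kappa)$ is attained by some $u$. Call $u^\top x_{\rm tail}$ the *wave* on the edge.

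Let $L_0$ be the Laplacian of this graph, grounded by $G$ at $v_1$. Let $L_X$ be its orthogonal compression to the subspace
$$X=\{x:\ x_k=\alpha_ka_k\text{ for all auxiliary }k\}.$$
The equation $(sI+L_X)x=0$ reads
$$\Big(s+\sum_{\rm in}\kappa^2\Big)\alpha_l=\sum_{\rm in}\kappa\cdot\text{wave},\qquad(sI+K)x_1=\sum_{\rm in}\pm u\cdot\text{wave}.\tag{6}$$

It suffices to find such a graph with three properties:

- $(D_1,O_1,W_1)=(D,O,W)$;
- $\sum_{\rm in}\kappa^2\ge\sum_{\rm out}r^2$ at every auxiliary vertex;
- (6) has a nonzero solution with $\operatorname{Re}s>0$.

To see this, add a vertex $v_0$ with an edge to each auxiliary $k$ of weight $\gamma a_ka_k^\top+\Gamma(I-a_ka_k^\top)$. Fix $\gamma>0$ so small that the compression to $X$ still has an eigenvalue with negative real part.

The block of $L_B$ on the vertices other than $v_0$ is a fixed matrix plus $\Gamma\Pi$, where $\Pi$ is the orthogonal projection onto $X^\perp$. As $\Gamma\to\infty$, its characteristic polynomial divided by $(-\Gamma)^{\operatorname{rank}\Pi}$ converges to that of the compression. By Hurwitz's theorem, the block has an eigenvalue with negative real part for large $\Gamma$.

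Also $a_k^\top(D_k-O_k)a_k\ge\gamma$, so a Schur complement shows that $D_k-O_k\succ0$ for large $\Gamma$.

Next, multiply the positive edges into $v_1$ by $1-\varepsilon$, and add an edge of weight $\varepsilon(D-W)$ from $v_0$ to $v_1$. For small $\varepsilon>0$, all these properties persist. Finally, ground $v_0$ strongly enough to make it a root. All auxiliary vertices are then compliant, and $L_B$ is block triangular.

**Step 2: Links.** Let $s=\sigma+\mathrm i\omega$ with $\sigma,\omega>0$. We claim that any $\ell\in\mathbb C$ with $|\ell|<e^{-2\pi\sigma/\omega}$ can be realized as the wave multiplier of a path.

By (6), a relay with receiving and sending coefficients $\sqrt t$ multiplies its wave by $t/(s+t)$. Write $\ell=|\ell|e^{-\mathrm i\varphi}$ with $0<\varphi\le2\pi$. For large $n$, put $t=\omega\cot(\varphi/n)-\sigma>0$. A path of $n$ such relays has multiplier
$$e^{-\mathrm i\varphi}\Big(\cos\frac\varphi n-\frac\sigma\omega\sin\frac\varphi n\Big)^n.$$
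Its modulus tends to $e^{-\varphi\sigma/\omega}>|\ell|$. Reducing the last sending coefficient gives exactly $\ell$.

Since $d\ge2$, we may choose each relay direction independent of the directions of its neighbors. The path can then join any auxiliary vertices $k$ and $l$, possibly equal, with prescribed coefficients $r$ at $k$ and $\kappa$ at $l$. We call this a *link with data* $(r,\kappa,\ell)$. It contributes $\kappa\ell r\alpha_k$ to the right side of (6) at $l$.

**Step 3: Closing the loop.** By the maximum principle, conjugation and continuity, $h>1$ yields $\omega>0$ and $z\in\mathbb C^d$ such that
$$x_1=(sI+K)^{-1}Dz\quad\text{satisfies}\quad\|x_1\|_O>\|z\|_D>0$$
for all $s$ near $\mathrm i\omega$.

Write $O=\sum_fu_fu_f^\top$. Write $D-W$ and $W$ as sums of terms $u_eu_e^\top$, with signs $\varsigma_e=+1$ and $\varsigma_e=-1$ respectively. All these vectors are taken nonzero. Set $b_f=u_f^\top x_1$ and $c_e=\varsigma_eu_e^\top z$. Then
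$$\|b\|>\|c\|>0,\qquad(sI+K)x_1=\sum_e\varsigma_eu_ec_e.$$

For each $f$, create a terminal with direction $u_f/\|u_f\|$ that receives the edge $u_fu_f^\top$ from $v_1$. For each $e$, create a terminal with direction $u_e/\|u_e\|$ that sends the edge $\varsigma_eu_eu_e^\top$ to $v_1$. Add a hub with arbitrary direction.

For $\eta,\Lambda>0$, put $\vartheta^2=(1+\eta)\|c\|/\|b\|$ with $\vartheta>0$. Insert the following links, using the convention $\arg0=0$.

| Link | $r$ | $\kappa$ | $\ell$ |
|---|---|---|---|
| each terminal, and the hub, to itself | $\sqrt\Lambda$ | $\sqrt\Lambda$ | $1+(s-\eta)/\Lambda$ |
| terminal $f$ to the hub | $\lVert u_f\rVert$ | $\lvert b_f\rvert/\lVert b\rVert$ | $\vartheta(1+\eta/\lVert u_f\rVert^2)e^{-\mathrm i\arg b_f}$ |
| the hub to terminal $e$ | $\lvert c_e\rvert/\lVert c\rVert$ | $\lVert u_e\rVert$ | $\vartheta(1+\eta/\lVert u_e\rVert^2)e^{\mathrm i\arg c_e}$ |

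At $s=\mathrm i\omega$, choose $\eta$ small and then $\Lambda>(\omega^2+\eta^2)/(2\eta)$. All multipliers then have modulus less than one. Their moduli are continuous in $s$, so Step 2 realizes them at $s=\sigma+\mathrm i\omega$ for small $\sigma>0$.

At every terminal and at the hub, $\sum_{\rm in}\kappa^2=\sum_{\rm out}r^2$. In (6), the self-link has the effect of replacing $s$ by $\eta$. Substitution shows that
$$\alpha_f=\frac{\|u_f\|b_f}{\|u_f\|^2+\eta},\qquad\alpha_{\rm hub}=\frac{\vartheta\|b\|}{1+\eta}=\frac{\|c\|}{\vartheta},\qquad\alpha_e=\frac{c_e}{\|u_e\|}$$
solve these equations. Terminal $e$ sends the wave $c_e$, so the equation at $v_1$ also holds. All three requirements of Step 1 are met. ∎

## Appendix C. Proof of Lemma 2

Write $F=\sum_ew_ey_eu_e$.

**Part 1.** By Cauchy–Schwarz and (4), $|\xi^*F|\le N_2^{\rm in}\|\xi\|_D$ for every $\xi$. Hence $F=Dz$ for some $z$ with $\|z\|_D\le N_2^{\rm in}$. Also $N_2^{\rm out}\le\|x\|_O$, so $h_2\le h$. Spectral decompositions of $D$ and $O$, with $y_e=u_e^\top z$, give equality.

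For the other parts we use a *flat decomposition* of a nonzero $S\succeq0$. If $S$ has orthonormal eigenvectors $\xi_j$ and eigenvalues $\lambda_j$, take the $2^d$ unit vectors $\sum_j\pm\sqrt{\lambda_j/\operatorname{tr}S}\,\xi_j$, each with weight $2^{-d}\operatorname{tr}S$. Their weighted outer products sum to $S$.

**Part 2.** If $\sum wuu^\top\preceq aI$, then for $1\le r\le\infty$,
$$\Big(\sum w|u^\top\xi|^r\Big)^{1/r}\le a^{1/r}d^{\max\{1/r-1/2,\,0\}}\|\xi\|.$$
For $r\ge2$ this follows from $|u^\top\xi|\le\|\xi\|$. For $r\le2$ it follows from Hölder's inequality and $\sum w\le ad$.

Apply this with the exponent conjugate to $q$ to bound $\|F\|$ by duality. Apply it with exponent $q$, and $b$ in place of $a$, to bound $N_q^{\rm out}$. Since $\|x\|\le\|F\|/(a+g)$, the upper bound follows.

Equality holds at $s=0$. For $q\ge2$, use flat in-ports with $y_e=\operatorname{sgn}(u_e^\top\xi_1)$ and the single out-port $(b,\xi_1)$. For $q\le2$, use the single in-port $(a,\xi_1)$ and flat out-ports.

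**Part 3.** With $\xi=(sI+K)^{-1}u_f$, we have
$$|y_f|\le N_\infty^{\rm in}\sum_ew_e|u_e^\top\xi|\le N_\infty^{\rm in}\sqrt{\operatorname{tr}D}\,\|\xi\|_D,\qquad\|\xi\|_D\le\max_k\frac{\sqrt{\lambda_k}}{\lambda_k+\delta}.$$
If $O\succ0$, an out-port of small weight may have any direction. Take $u_f=\xi_k$ for a maximizing $k$, take $s=0$, and use flat in-ports with $y_e=\operatorname{sgn}(u_e^\top\xi_k)$. This gives equality. ∎

## Appendix D. Proof of Theorem 3

**Part 1.** Suppose $(sI+L_B)x=0$ with $\operatorname{Re}s\ge0$. Decompose each $|A_{ij}|$ into terms $wuu^\top$. Each term is an out-port of $v_j$ with signal $u^\top x_j$, and an in-port of $v_i$ with signal $s_{ij}u^\top x_j$.

The weighted $\ell_q$ norm of all out-signals thus equals that of all in-signals. It is also at most $\max_ih_q(D_i,O_i,G_i)<1$ times the latter. All signals therefore vanish, and $x=0$.

For part 2 we need a lemma.

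**Lemma 3.** Let $F_0,\dots,F_m$ be real Laurent polynomials such that, for each $z>0$, some $F_k(z)$ is positive. Suppose that one of them has a positive highest coefficient and one has a positive lowest coefficient. Then there are Laurent polynomials $n_k$ with nonnegative coefficients, not all zero, such that $\sum_kn_kF_k$ has nonnegative coefficients.

*Proof.* Discard zero polynomials. Write $F_k=z^{l_k}g_k$, where $g_k$ is a polynomial of degree $d_k$ with $g_k(0)\ne0$. With $t=z/(1+z)$, the function $\phi_k(t)=g_k(z)/(1+z)^{d_k}$ is a polynomial in $t$. The hypotheses say that $\max_k\phi_k>0$ on $[0,1]$.

Let $b_k$ be the degree-$n$ Bernstein polynomial of $\max\{\phi_k,0\}$. By uniform convergence, $\sum_kb_k\phi_k>0$ on $[0,1]$ for large $n$.

Pólya's theorem [10] states that a polynomial positive on $[0,1]$ is a positive combination of $t^j(1-t)^{M-j}$, $0\le j\le M$, for all large $M$. Choose such an $M\ge n+\max_kd_k$, and put $n_k=z^{-l_k}(1+z)^{M-d_k}b_k(t)$. ∎

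**Part 2.** Suppose that $\mathcal R$ is invariant and that, for each $q$, it contains a triple with $h_q>1$. We construct an unstable network.

**Step 1: A common frequency.** For each $q$, choose an operating point with $N_q^{\rm out}>N_q^{\rm in}$. With the ports and in-signals fixed, $N_q^{\rm out}$ is a subharmonic function of $s$ that vanishes at infinity. By the maximum principle, continuity and conjugation, we may take $s=\mathrm i\omega$ with $\omega>0$. Dividing the triple, $s$ and all weights by $\omega$ makes $s=\mathrm i$ and preserves the ratio.

Each ratio is continuous in $1/q\in[0,1]$. By compactness, finitely many operating points cover all $q$. They still do so after we replace $s$ by $\mathrm i+\varepsilon$ and multiply all weights by $1-\varepsilon$, for small $\varepsilon>0$.

We now have a common $s$ with $\operatorname{Re}s>0$, and (4) is strict. Delete all ports with zero signal, and all points left without out-ports. Choose $\rho>1$ such that, for each $q$, one of the ratios exceeds $\rho^2$.

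**Step 2: Matching amplitudes.** Assign integer levels to the ports by
$$\rho^{\ell_e-1}<|y_e|\le\rho^{\ell_e},\qquad\rho^{\ell_f}<|y_f|\le\rho^{\ell_f+1}.$$
To the $k$th operating point attach the Laurent polynomial
$$F_k(z)=\sum_fw_fz^{\ell_f}-\sum_ew_ez^{\ell_e}.$$
Taking $z=\rho^q$ shows that, for each $z\ge\rho$, some $F_k(z)$ is positive. The case $q=\infty$ gives a polynomial with positive highest coefficient.

To cover $z<\rho$, take a point with $F_k(\rho)>0$ and an integer $\ell_*$ above all its levels. Replace each in-port pair $(w_e,y_e)$ by $(w_e\rho^{\ell_e-\ell_*},\,y_e\rho^{\ell_*-\ell_e})$. This preserves the state and the strictness of (4). The polynomial $F_0$ of the new point has a positive lowest coefficient, and
$$F_0(z)\ge(z/\rho)^{\ell_*}F_k(\rho)>0\qquad(0<z\le\rho).$$

Lemma 3 now applies. Multiplying all signals of a point by $\rho^j$ multiplies its polynomial by $z^j$. We thus obtain a nonempty finite list of operating points with positive real multiplicities. At each level, the total out-port weight is at least the total in-port weight.

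From now on, we use the levels only through the inequalities
$$|y_e|\le\rho^{\ell_e},\qquad|y_f|>\rho^{\ell_f}.\tag{7}$$

**Step 3: Matching directions.** Let $\pi_\eta$ be a Borel map from the unit sphere to a finite subset of it that moves each point by at most $\eta$.

For an orthogonal $R$, conjugate each triple by $R$ and replace each port direction $u_c$ by $\pi_\eta(Ru_c)$. Keep the weights and in-signals, and recompute the states and out-signals. Up to the rotation, this is an $\eta$-perturbation. For small $\eta$, it therefore preserves (7) and the strictness of (4), uniformly in $R$.

If $R$ is Haar distributed, the law of $\pi_\eta(Ru_c)$ does not depend on $c$. The tuple of all rounded directions takes finitely many values. For each value of positive probability, keep one corresponding $R$ and multiply the multiplicities by that probability.

Label each port by $\beta=(\text{direction},\text{level})$. Let $S_\beta$ and $T_\beta$ be the total out-port and in-port weights with label $\beta$. Since the law of the direction is the same for all ports, $S_\beta\ge T_\beta$.

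Increase all out-port weights slightly, keeping (4) strict. Then $S_\beta>T_\beta$ whenever $T_\beta>0$. We may therefore perturb the multiplicities to rationals and scale them to integers. Repeating entries, we get a list in which every multiplicity is one and $S_\beta\ge T_\beta$.

**Step 4: Matching phases and wiring.** Choose $M\ge3$ such that $|y_f|\cos(\pi/M)\ge\rho^{\ell_f}$ for all out-ports, and put $\zeta=e^{2\pi\mathrm i/M}$. If $e$ and $f$ have the same label, (7) places $y_e$ in the polygon with vertices $\zeta^ry_f$. Hence
$$y_e=\sum_{r\in\mathbb Z_M}\mu_{efr}\zeta^ry_f,\qquad\mu_{efr}\ge0,\qquad\sum_r\mu_{efr}=1.$$

Create vertices $(a,j,\iota)$, where $a$ runs through the list, $j\in\mathbb Z_M$ and $\iota\in\mathbb Z_2$. Assign to $(a,j,\iota)$ the state $\zeta^jx_a$ and the diagonal block $K_a$.

Let $e$ be an in-port of $a$ and $f$ an out-port of $a'$, with common label $\beta=(u,\ell)$. For all $j,r,\iota$, add
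$$\frac{w_ew_f}{S_\beta}\,\mu_{efr}\,uu^\top$$
to the weight of the edge from $(a',j+r,\iota+1)$ to $(a,j,\iota)$. The index $\iota$ prevents loops.

At $(a,j,\iota)$, port $e$ receives total weight $w_euu^\top$ and contributes $\zeta^jw_ey_eu$ to $\sum A x$. Port $f$ sends total weight $(T_\beta/S_\beta)w_fuu^\top\preceq w_fuu^\top$. The matrix with these edges and the diagonal blocks $K_a$ therefore has the eigenvalue $-s$. The degrees used so far are strictly below $D_a$ and $O_a$.

Add $\varepsilon I$ to the weight of every ordered pair of distinct vertices, keeping the diagonal blocks fixed. For small $\varepsilon>0$, the degree bounds remain strict and an eigenvalue with negative real part persists.

Supply the missing in-degrees from one new vertex without in-neighbors, grounded by $I$. Send the missing out-degrees to one new vertex without out-neighbors. All weights are now positive definite, and every other vertex has its triple in $\mathcal R$. The matrix $L_B$ is block triangular with an unstable block, so $\mathcal R$ is not safe. ∎

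## Appendix E. Proof of Corollary 1

Let $q$ be given by Theorem 3(2).

For part 1, suppose $O\xi=\mu D\xi$ with $\mu>1$ and real $\xi\ne0$. Put
$$u=\frac{D\xi}{\|D\xi\|},\qquad w=\frac{\|D\xi\|^2}{\|\xi\|_D^2}.$$
By Cauchy–Schwarz, $wuu^\top\preceq D$ and $\mu wuu^\top\preceq O$. At $s=0$, the in-port $(w,u)$ with signal $u^\top\xi$ produces the state $\xi$. The out-port $(\mu w,u)$ then carries the same signal. Hence $h_q\ge\mu^{1/q}>1$ when $q<\infty$. When $q=\infty$, Lemma 2(3) gives $h_\infty=\sqrt{\operatorname{tr}D/\lambda_{\min}(D)}>1$. Either case is a contradiction.

For part 2, note that $h_q(D,tO,G)=t^{1/q}h_q(D,O,G)>0$. Letting $t\to\infty$ forces $q=\infty$, and Lemma 2(3) gives $\delta\ge\Delta(D)$. The converse follows from Lemma 2(3) and Theorem 3(1).

Finally, put $a=\|D\|$. Then $\operatorname{tr}D\le(d-1)a+\lambda_k$, and the function $\lambda\mapsto\sqrt{\lambda((d-1)a+\lambda)}-\lambda$ is increasing. Evaluating at $\lambda=a$ gives $\Delta(D)\le(\sqrt d-1)a$. ∎

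## Appendix F. Proof of Theorem 5

**Step 1: An expanding mode.** Choose a real $\xi$ with $\xi^\top(2\delta W+D-O)\xi<0$. Introduce two anchors $v_*$ and $v_*'$, joined by opposite edges of weight $-tI$. Give both anchors the state $0$, and give $v_1$ the state $\xi$. Add three directed paths, each with $n$ new vertices indexed by $k=1,\dots,n$.

- The first runs from $v_*$ to $v_1$. Its weights are $D-W$ and its states are $k\xi/(n+1)$.
- The second also runs from $v_*$ to $v_1$. Its weights are $W$, except that the last edge has weight $-W$. Its states are $-k\xi/(n+1)$.
- The third leaves $v_1$. Its weights are $O$ and its states are $(1-k/n)\xi$.

Add $\varepsilon I$ to the weight from $v_*$ to each path vertex. This defines $\mathcal G_0$. The path vertices are naive and in-degree-dominated. For large $t$, both anchors are roots, so property 1 holds.

Let $L^{(0)}$ be the grounded Laplacian of $\mathcal G_0$, and let $x$ be the state just described. By (3),
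$$2x^\top L^{(0)}x=\xi^\top(2\delta W+D-O)\xi+\mathcal O(1/n)+\mathcal O(n\varepsilon).$$
This is negative when $n$ is large and then $\varepsilon$ is small.

Normalize $x$. For small $t_0>0$, the vector $y=e^{-t_0L^{(0)}}x$ has norm greater than one. Both $x$ and $y$ lie in the subspace $Y$ on which the anchor states vanish, because $Y$ is invariant under $L^{(0)}$.

**Step 2: Projections from undirected modes.** Number the non-anchor vertices consecutively. Call $u\in Y$ *generic* if consecutive blocks $u_k,u_{k+1}$ are always linearly independent. Since $d\ge2$, generic vectors are dense in $Y$.

Write $\Pi(a)=I-aa^\top/\|a\|^2$. For generic $u$, form an undirected graph with the following weights:

- $-I$ between the two anchors;
- $-\Pi(u_k)$ between $v_*$ and vertex $k$;
- $\Pi(u_{k+1}-u_k)$ between vertices $k$ and $k+1$.

Under (5), its grounded Laplacian $L(u)$ is symmetric and positive semi-definite. By (3), a kernel vector vanishes at the anchors and has blocks $c_ku_k$. Moreover, $c_{k+1}u_{k+1}-c_ku_k$ must be parallel to $u_{k+1}-u_k$, which forces $c_{k+1}=c_k$. Conversely, $u$ makes every term of (3) vanish.

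Thus $\ker L(u)=\operatorname{span}\{u\}$. As $T\to\infty$, the matrix $e^{-TL(u)}$ tends to the orthogonal projection $P_u$ onto this line.

**Step 3: Periodic growth.** Let $\varphi$ be the angle between $y$ and $x$. Choose equally spaced unit vectors $u^{(0)}=y/\|y\|,\ u^{(1)},\dots,u^{(m)}=x$ on a shortest great-circle arc in $Y$. Then
$$P_{u^{(m)}}\cdots P_{u^{(1)}}e^{-t_0L^{(0)}}x=\|y\|\cos^m(\varphi/m)\,x.$$
For large $m$, this matrix product has spectral radius greater than one.

The spectral radius is continuous, so it remains greater than one after three successive changes.

1. Perturb each $u^{(j)}$ to a generic vector.
2. Replace each projection by $e^{-TL(u^{(j)})}$ with $T$ large.
3. Add a small multiple of $I$ to the absolute weight of each edge of these undirected graphs, keeping its sign, and recompute (5).

The resulting graphs $\mathcal G_1,\dots,\mathcal G_m$ are connected and have definite weights. In each of them $v_*$ is a root and $D_i=O_i$ for all $i$, so every vertex is compliant.

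Run $\mathcal G_0$ for time $t_0$, then each other graph in turn for time $T$, and repeat. The monodromy matrix has spectral radius greater than one, which proves property 3. The last assertion of the theorem follows from Theorem 2(1). ∎
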